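# Globally optimal nested branch-and-bound for 2D-3D registration – A short convergence analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

This report gives a short proof of the convergence theorem of Brown, Windridge and Guillemaut [1, 2]: for any $\tau>2$ and $\epsilon>0$, their *baseline*, *deterministic annealing* and *probabilistic annealing* nested Branch-and-Bound (BnB) algorithms terminate with a cost within $\epsilon$ of the global optimum. As in the original analysis [2], each inner search is taken to return with the accuracy requested of it, and annealing starts from finite outer bounds. One argument covers all three algorithms: the optimality gaps recorded along any branch of the search tree have a bounded sum, and each exceeds $\epsilon$, so the tree has bounded depth. The first part of the report recalls the algorithms and verifies the solution returned. The second proves that they stop.

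---

## 1. Proof of optimality

We first recall the setting of [1, 2]. Given bearing vectors $X_i$ and 3D points $Y_j$, define for $z\ge0$

$$
f_z(\mathbf r,\mathbf C)=\sum_{i=1}^{k}{}^{*}\ \min_{j}\ \max\{0,\ \angle(\mathsf R_{\mathbf r}(Y_j-\mathbf C),X_i)-z\}, \tag{1}
$$

where the starred sum retains the $k$ smallest terms. The axis-angle vector $\mathbf r$ ranges over $\Omega_R=[-\pi,\pi]^3$, and the camera centre $\mathbf C$ ranges over the points of a cube $\Omega_C$ at which (1) is defined. The cost is $f=f_0$, and $f^*$ is its infimum.

*Inner BnB.* For a rotation cube $\omega$ with centre $\mathbf r_0$ and half side-length $\delta$, put $z=\sqrt3\,\delta$. Two searches over $\mathbf C$, run to an accuracy $\epsilon_I>0$, return a pose of cost $U_I(\omega)$ and a number $L_I(\omega)$ such that

$$
U_I(\omega)\le\inf_{\mathbf C}f(\mathbf r_0,\mathbf C)+\epsilon_I,
\qquad
0\le\inf_{\mathbf C}f_z(\mathbf r_0,\mathbf C)-L_I(\omega)\le\epsilon_I. \tag{2}
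$$

As in [2], the inner BnB enters the analysis only through this specification.

*Outer BnB.* A queue initially holds $\Omega_R$, with a finite lower bound on $f$ such as $L_I(\Omega_R)=0$. Let $U_O$ be the cost of the best pose found so far, and let $L_O$ be the least $L_I$ in the queue ($+\infty$ if it is empty). We call $U_O-L_O$ the *gap*. While the gap exceeds $\epsilon$, a cube with $L_I=L_O$ is removed and split into eight sub-cubes. Each sub-cube is passed to the inner BnB, $U_O$ is lowered to its $U_I$ if that is smaller, and the sub-cube is queued unless $L_I>U_O$. On termination, the pose of cost $U_O$ is returned.

*The three algorithms.* The baseline uses $\epsilon_I=\epsilon/\tau$, deterministic annealing uses $\epsilon_I=(U_O-L_O)/\tau$, and probabilistic annealing uses a value between these two. An iteration takes place only if the gap $g$ at its start exceeds $\epsilon$. In all three cases, the inner searches of that iteration therefore satisfy

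$$
\epsilon_I\le g/\tau. \tag{3}
$$

Nothing else about the choice of $\epsilon_I$ will be used.

The optimality argument is the usual one for BnB. Its geometric input is the inequality of Hartley and Kahl [3] (see also [4, Lemma 1]): $\angle(\mathsf R_{\mathbf r}v,\mathsf R_{\mathbf s}v)\le\|\mathbf r-\mathbf s\|$ for all $\mathbf r,\mathbf s\in\mathbb R^3$ and $v\ne0$.

**Theorem 1 (optimality on termination):** *If the inner searches satisfy (2) and the algorithm terminates, then $f^*\le U_O\le f^*+\epsilon$.*

**Proof:** Any pose $(\mathbf r,\mathbf C)$ has $\mathbf r$ in a cube $\omega$ that is either queued or discarded. We claim that $L_I(\omega)\le f(\mathbf r,\mathbf C)$. For $\Omega_R$ this holds by initialisation. For any other cube, $\|\mathbf r-\mathbf r_0\|\le z$, so replacing $\mathbf r$ by $\mathbf r_0$ changes each angle in (1) by at most $z$. Hence $L_I(\omega)\le f_z(\mathbf r_0,\mathbf C)\le f(\mathbf r,\mathbf C)$.

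On termination, a queued cube has $L_I\ge L_O\ge U_O-\epsilon$. A discarded cube has $L_I>U_O$, since $U_O$ never increases. Every pose thus costs at least $U_O-\epsilon$, and $U_O$ is itself the cost of a pose. □

## 2. Proof of convergence

It remains to show that the algorithms stop. The proof in [2] adapts that of Balakrishnan, Boyd and Balemi [5]. It obtains a small cube by a volume count and derives a contradiction for the baseline. For deterministic annealing it repeats the argument in successive phases, each shrinking the gap by a constant factor, and it then passes to probabilistic annealing by comparison. Depth-based analyses of tree search with inexact evaluations are also known [6], but there the accuracy is prescribed by the depth. Here it depends on the history of the run.

We keep two ingredients of the earlier proofs. One is the observation, used in [2, 5], that the gap is at most the difference between the two bounds of the selected cube. The other is Lemma 1 below, which is the estimate behind [2, Lemma S2]; we reprove it and restore a factor $k$ omitted there. The simplification comes from comparing each cube with its parent. The bounds of a cube are computed when its parent is split, so their accuracy is controlled by the gap at that moment, however long the cube then waits in the queue. This yields a linear recurrence along each branch, and summing it replaces the volume count, the phases and the separate treatment of the three algorithms.

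**Lemma 1 (difference between the bounds of a cube):** *If (2) holds for a cube $\omega$ of half side-length $\delta$, then*

$$
U_I(\omega)-L_I(\omega)\le 2\epsilon_I+\sqrt3\,k\,\delta. \tag{4}
$$

**Proof:** Each of the $k$ terms retained in $f_z(\mathbf r_0,\mathbf C)$ grows by at most $z$ when $z$ is replaced by $0$. Hence $f(\mathbf r_0,\mathbf C)\le f_z(\mathbf r_0,\mathbf C)+kz$. Take infima over $\mathbf C$ and apply (2). □

**Theorem 2 (convergence of all three algorithms):** *Let $\epsilon>0$ and $\tau>2$, and let the initial gap $g_0$ be finite. If the inner searches return bounds satisfying (2), with accuracies satisfying (3), then the algorithm terminates after finitely many iterations with a cost within $\epsilon$ of $f^*$.*

**Proof:** Take any cube $\omega_d$ that is split during the run, and let $\Omega_R=\omega_0\supset\omega_1\supset\dots\supset\omega_d$ be its line of ancestors. The half side-length of $\omega_i$ is $\pi2^{-i}$. Let $g_i>\epsilon$ be the gap at the start of the iteration that splits $\omega_i$.

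Let $1\le i\le d$. When $\omega_i$ is selected, $L_O=L_I(\omega_i)$ and $U_O\le U_I(\omega_i)$. These two bounds of $\omega_i$ were computed in the iteration that split $\omega_{i-1}$, hence with $\epsilon_I\le g_{i-1}/\tau$. Lemma 1 gives

$$
g_i\le U_I(\omega_i)-L_I(\omega_i)\le\frac2\tau\,g_{i-1}+\sqrt3\,k\pi\,2^{-i}. \tag{5}
$$

Put $S=g_0+\dots+g_d$. Summing (5) gives $S\le g_0+\frac2\tau S+\sqrt3\,k\pi$. Since $\tau>2$,

$$
(d+1)\,\epsilon<S\le\frac{\tau}{\tau-2}\left(g_0+\sqrt3\,k\pi\right). \tag{6}
$$

This bounds the depth $d$ of every cube that is split. There are finitely many cubes of bounded depth, and each iteration splits a different one, so the algorithm terminates. Theorem 1 gives the accuracy of the result. □

**Remark 1 (scope):** The proof applies to every outcome of the random choices in probabilistic annealing. It also covers the baseline started from $U_O=+\infty$. In that case take $g_0=2\epsilon$ in the proof, which uses $g_0$ only through the facts that $g_0>\epsilon$ and that $\epsilon_I\le g_0/\tau$ in the first iteration.

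**Remark 2 (number of iterations):** The recurrence also gives a rate, which is not needed for Theorem 2. With $q=\max\{2/\tau,1/2\}<1$, induction on (5) yields $\epsilon<g_d\le(g_0+\sqrt3\,k\pi d)\,q^d$. For fixed $\tau>2$, $k$ and $g_0$, the depth is therefore $O(\log(1/\epsilon))$ as $\epsilon\to0$. As there are $8^d$ cubes of depth $d$, the number of outer iterations is polynomial in $1/\epsilon$.
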